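# The worst-case cost of first-come first-serve allocation in assemble-to-order systems

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, to first order, how much an optimal policy can gain over the best first-come first-serve (FCFS) base-stock policy in an assemble-to-order (ATO) system. Demand is Poisson, components are used in unit quantities, and lead times are deterministic but may differ. All newsvendor (NV) fractiles are at least a fixed $f\in(0,1)$, and back-order penalties differ by at most a factor $\kappa$. Write $L(x)=\log x/\log\log x$.

For systems with $n$ components and fixed bills of material, the worst cost ratio is asymptotic to $L(n\sqrt\kappa)$ as $n\sqrt\kappa\to\infty$. Demand rates and lead times are unrestricted.

We then consider repair shops, where each repair needs each part independently with a probability that depends on its type. Let the mean lead time demand of every part be at most $\mu$. For fixed $\kappa$, as $n\to\infty$ with $16\le\mu\le e^n$, the worst ratio is asymptotic to
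$$\max\Big\{L(n),\ \frac{\kappa}{3\sqrt3\,f}\,L(\mu)\Big\}.$$
The upper bounds hold against all non-anticipating policies. The matching examples need only base-stock replenishment.

**Keywords:** Assemble-to-order systems, First-come first-serve allocation, Repair shops, Lower bounds, Worst-case analysis

## 1 Introduction

Large ATO systems are commonly run with one base-stock level per component and FCFS allocation. Van Jaarsveld and Scheller-Wolf (2014), hereafter JS, compute nearly optimal levels for such systems and compare the resulting cost with a stochastic programming (SP) lower bound for optimal allocation. The gap is modest in their assembly cases. They also prove that FCFS becomes optimal in any fixed system as the penalties grow.

Neither finding limits the loss as the system itself grows. Moreover, in their repair shop case the SP bound lies as much as 60% below the FCFS cost. JS suspect the bound rather than the policy, and leave the matter open. This leads to three questions:

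1. By what factor can the best FCFS base-stock policy be beaten when bills of material are fixed?
2. What changes in a repair shop?
3. How far can the SP bound lie below the cost of a nearly optimal FCFS policy?

For the first question, the worst factor is asymptotic to $L(n\sqrt\kappa)$ when fractiles are bounded away from zero (Proposition 4). With equal penalties, the first-ready first-serve (FRFS) rule tested by JS can realize this entire gain (Corollary 5).

For the second, demand volume creates an additional source of loss. A busy shop sees a few repairs that need very many parts, and a planner can cover many shortages by delaying only those. We identify the resulting factor, including its constant (Proposition 6).

For the third, we give a shop in which FCFS is within $1+O(1/n)$ of optimal while the SP bound is too small by a factor of at least order $n/\log n$ (Proposition 7).

Section 2 reviews earlier work. Section 3 presents the model and the bounds, Section 4 states the results, and Section 5 concludes. Proofs are in the appendices.

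## 2 Literature review

**FCFS allocation:** Lu and Song (2005) analyze the order-based cost under FCFS and bound its optimal levels by newsvendor solutions. JS express this cost through the waiting time of a tagged order. We use their representation and the submodularity established in both papers.

**Non-FCFS allocation:** Reserving stock for urgent demand goes back to Topkis (1968), and FRFS is studied by Song and Zhao (2009). Doğru et al. (2010) introduce the SP bound that JS adapt. Reiman and Wang (2015) and Reiman et al. (2023) show that such bounds are attained asymptotically when the bill of material is fixed and lead times grow. Our repair shop example borrows their principle of serving a product only when its backlog exceeds a target. It needs explicit error estimates, because our system grows with its volume.

**Worst-case guarantees:** The closest work is DeValve et al. (2020). For the one-period problem, they give a tight guarantee for a newsvendor decomposition, which grows with product size, and a 1.8-approximation by rounding. Reiman et al. (2016) bound the loss of independent base-stock replenishment through the ratio of the longest to the shortest lead time. DeValve and Myles (2025) give guarantees for dynamic networks under a specially designed fulfillment rule. These results do not concern FCFS, and we know of no earlier tight guarantee for it.

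Dividing a product's penalty among its components is the usual device behind newsvendor decompositions. Proposition 2 extends it to dynamic systems in which some rare products are exempt from the division.

## 3 Methods

### 3.1 Model and preliminaries

There are at most $n$ components. Orders for product $i$ arrive in independent Poisson streams of rate $\lambda^i$. Each needs one unit of every component in $\mathcal J^i$ and costs $b^i>0$ per unit time while it waits. Assembly is instantaneous. Component $j$ has lead time $l_j>0$, and each unit on hand, committed or not, costs $h_j>0$ per unit time. We use the following notation:

- $\mathcal I_j$ is the set of products using $j$, and $\lambda_j=\sum_{i\in\mathcal I_j}\lambda^i>0$.
- $D_j$ is Poisson with mean $\mu_j=\lambda_jl_j$.
- $H_j(t)$ is the stock on hand and $B^i(t)$ the number of back-orders.
- $G_j(h,c)=\min_{s\in\mathbb R}\{h\,\mathbb E(s-D_j)^++c\,\mathbb E(D_j-s)^+\}$ is the newsvendor cost.

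The minimum in $G_j$ is attained at a nonnegative integer. The function $G_j$ is nondecreasing and homogeneous of degree one. Logarithms are natural.

A *repair shop* has finitely many repair types $a$, each with an arrival rate and a penalty $b^a$. A type-$a$ repair needs part $j$ with probability $p^a_j$, independently across parts and repairs, and its needs are known on arrival. A product is thus a type together with a set of parts. As in Section 4.4 of JS, the NV fractile of type $a$ is $b^a/(b^a+h^a)$, where $h^a=\sum_jp^a_jh_j$. A system with *fixed bills of material* is the special case $p^a_j\in\{0,1\}$.

Throughout, every type has fractile at least $f$. We scale costs so that all penalties lie in $[1,\kappa]$ and put $\beta=\kappa/f$. Then $b^a+h^a\le b^a/f\le\beta$.

A *policy* $\pi$ is any non-anticipating rule for ordering components and completing orders, started from a finite state. Its cost is
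$$C^\pi=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E\Big[\sum_jh_jH_j(t)+\sum_ib^iB^i(t)\Big]dt,$$
and $C^*=\inf_\pi C^\pi$. When $C^\pi<\infty$, we fix horizons $T\to\infty$ along which the time averages of $\mathbb EH_j(t)$ and $\mathbb EB^i(t)$ converge. We call the limits $\bar H_j$ and $\bar B^i$, so that
$$\sum_jh_j\bar H_j+\sum_ib^i\bar B^i\le C^\pi.\tag{1}$$

### 3.2 An upper bound under FCFS

Under FCFS, units on hand and on order are committed to orders in arrival sequence. Fix base-stock levels $s_j\in\{0,1,\dots\}$ and tag an arriving order. Its wait for component $j$ is $W_j=(l_j-A_j)^+$, where $A_j$ is the age of the $s_j$-th most recent earlier demand for $j$, and $A_j=0$ if $s_j=0$. An order for product $i$ waits $W^i=\max_{j\in\mathcal J^i}W_j$ (JS, Section 3.2.1). Empty maxima are zero.

Little's law gives $\lambda_j\mathbb EW_j=\mathbb E(D_j-s_j)^+$. Adding the costs of uncommitted stock, waiting orders and committed stock gives
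$$C(\vec s)=\sum_jh_j\mathbb E(s_j-D_j)^++\sum_i\lambda^i\,\mathbb E\Big[b^iW^i+\sum_{j\in\mathcal J^i}h_j(W^i-W_j)\Big].\tag{2}$$
Let $C^{\rm fc}=\min_{\vec s}C(\vec s)$, and let $\beta_j=\sum_{i\in\mathcal I_j}\lambda^ib^i/(f\lambda_j)\le\beta$. Our upper bounds leave a set $U$ of components unstocked and give the others newsvendor levels.

**Proposition 1.** *For every set $U$ of components,*
$$C^{\rm fc}\le\sum_{j\notin U}G_j(h_j,\beta_j)+\Phi(U),\qquad\text{where }\ \Phi(U)=\frac1f\sum_i\lambda^ib^i\max_{j\in\mathcal J^i\cap U}l_j.$$

### 3.3 Lower bounds for arbitrary policies

The SP bound may draw on unlimited back-orders of any product, however rarely it is ordered. Our first bound limits the influence of a product by its arrival rate.

Take a set $S$ of components. For each $j\in S$, choose a price $c_j>0$ and a set $\mathcal I'_j\subseteq\mathcal I_j$ of products that are *charged* for $j$. We require that no product is charged more than its penalty:
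$$\sum_{j\in S:\ i\in\mathcal I'_j}c_j\le b^i\quad\text{for all }i.$$
Let $\varepsilon_j=\sum_{i\in\mathcal I_j\setminus\mathcal I'_j}\lambda^i/\lambda_j$ be the uncharged fraction of the demand for $j$.

**Proposition 2.** *Every policy of finite cost satisfies*
$$\sum_{j\in S}\big[G_j(h_j,c_j)-(h_j+c_j)\varepsilon_j\mu_j\big]\le\sum_{j\in S}h_j\bar H_j+\sum_ib^i\bar B^i\le C^\pi.$$

In particular, charging every product $1/n$ for each of its components gives
$$\sum_jG_j(h_j,1/n)\le C^\pi.\tag{3}$$

Components with little demand need a second argument. A policy that keeps clearly less than one unit on average often makes a single order wait. A policy that keeps clearly less than two cannot reliably serve two orders in quick succession. Put $x=n\sqrt\kappa$ and $M=(\log\log x)^{10}$. Call $j$ *slow* if $\mu_j\le M$, and *fast* otherwise.

**Proposition 3.** *Fix $f$ and let $x\to\infty$. For every policy of finite cost there is a set $U$ of slow components such that*
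$$\sum_{j\text{ slow},\ j\notin U}G_j(h_j,\beta_j)+\Phi(U)\le(1+o(1))L(x)\sum_{j\text{ slow}}h_j\bar H_j+o(L(x))\,C^\pi.$$
*The error terms depend only on $x$ and $f$.*

## 4 Results

### 4.1 Fixed bills of material

Let $\rho(n,\kappa)$ be the supremum of $C^{\rm fc}/C^*$ over systems with fixed bills of material, at most $n$ components, penalties in $[1,\kappa]$ and fractiles at least $f$.

**Proposition 4.** *Fix $f\in(0,1)$. As $n\sqrt\kappa\to\infty$,*
$$\rho(n,\kappa)=(1+o(1))\,L(n\sqrt\kappa).$$
*The lower bound holds already for systems with equal lead times and all $\mu_j\le1$.*

The extremal system has *bulk* and *urgent* products. When $\kappa=1$, any $k$ bulk orders share a component with each urgent product, where $k\sim L(n)$. Under FCFS, levels of $k$ or less therefore delay a large share of the urgent orders. Letting the bulk orders wait for their own replenishments protects the urgent ones with a single unit of each component.

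No explicit rationing is needed for this. FRFS fills an order whenever all its components are on hand, oldest first, and commits nothing in advance.

**Corollary 5.** *Fix $f$ and consider the systems defining $\rho(n,1)$. The supremum of $C^{\rm fc}$ divided by the cost of the best FRFS base-stock policy is $(1+o(1))L(n)$ as $n\to\infty$.*

### 4.2 Repair shops

Proposition 4 does not cover repair shops, because an individual repair may need parts whose holding costs far exceed its penalty. Let $\rho^{\rm rs}(n,\kappa,\mu)$ be the supremum of $C^{\rm fc}/C^*$ over repair shops with at most $n$ parts, penalties in $[1,\kappa]$, fractiles at least $f$, and $\mu_j\le\mu$ for all $j$. The number of repair types is unrestricted.

**Proposition 6.** *Fix $f\in(0,1)$ and $\kappa\ge1$. As $n\to\infty$, uniformly over $16\le\mu\le e^n$,*
$$\rho^{\rm rs}(n,\kappa,\mu)=(1+o(1))\max\Big\{L(n),\ \frac{\kappa}{3\sqrt3\,f}L(\mu)\Big\}.$$

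The second term is attained with two repair types and $3m+1$ parts, where $m\sim L(\mu)/3$. FCFS pays about $\kappa/f$ per missing unit, counting committed stock. The comparison policy delays rare low-penalty repairs that each account for about $m$ missing units. It tolerates shortages that are $\sqrt3$ times deeper, so the ratio is about $\kappa m/(\sqrt3f)$.

### 4.3 The stochastic programming bound

The bound lb-opt of JS estimates the value
$$C^{\rm sp}=\min_{\vec s\ge0}\Big\{\sum_jh_j(s_j-\mu_j)+\mathbb E\min_{u\ge0}\Big\{\sum_i\Big(b^i+\sum_{j\in\mathcal J^i}h_j\Big)u^i:\ \sum_{i\in\mathcal I_j}u^i\ge D_j-s_j\ \ \forall j\Big\}\Big\},$$
where $D_j$ is the demand for $j$ in $(-l_j,0]$.

**Proposition 7.** *Consider $n$ parts and one repair type with rate $n^2$, with $b=h_j=l_j=1$ and $p_j=n^{-2}$. Then*
$$C^{\rm sp}\le\log n+e-1,\qquad \frac{2n}e-2\le C^*\le C^{\rm fc}\le\frac{2(n+1)}e.$$

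For $n=110$, the SP bound is below $6.5$, while $C^*$ and $C^{\rm fc}$ both lie between $78.9$ and $81.7$.

### 4.4 Discussion

Penalty asymmetry acts very differently in the two settings. With fixed bills of material its effect is sublogarithmic: one component with penalty ratio $n^2$ is as bad as $n$ components with equal penalties. In a sufficiently busy repair shop, the worst loss is proportional to $\kappa$.

The ratio $\rho(n,1)$ is unbounded for every fixed $f<1$. Hence the high-penalty limit in Proposition 4 of JS is not uniform over systems.

All our comparison policies use independent base-stock replenishment. Propositions 4 and 6 therefore remain true for the benchmark of JS, the best base-stock policy under optimal allocation.

The error terms in these two propositions decay very slowly, so the formulas are not numerical guarantees at industrial sizes. Propositions 1 and 2 are non-asymptotic and can be applied to a given shop. Proposition 7 confirms that the weakness suspected by JS can explain almost the whole gap, but we do not determine the gap for their own data.

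## 5 Conclusions and future research

For fractiles bounded away from zero, we found the first-order worst-case cost of FCFS base-stock control, for fixed bills of material and for repair shops. Two questions remain. Our example for the term $L(n)$ uses a growing number of types, and the dependence on $n$ may disappear in shops with a single repair type. It would also be useful to optimize the prices in Proposition 2 on company data.

## A Newsvendor estimates

**Lemma 8.** *Let $G$ be the newsvendor cost for a Poisson variable $D$ with mean $d$.*

*(a) For integers $r\ge0$, $G(h,c)\le rh+c\,d^{r+1}/r!$ and $G(h,c\,r!/d^r)\le G(h,c)+rh$.*

*(b) If $d,y\ge1$, then $G(h,ce^y)\le G(h,c)+5h(\sqrt{dy}+y)$.*

*(c) $G(h,c)\le\sqrt{hcd}$ and $G(h,c)\le c\sqrt d\,\big(\sqrt{2\log(1+h/c)}+2\big)$.*

*(d) If $d$ exceeds an absolute constant, then $G(h,c)\ge\frac12\min(h,c)\sqrt d$. If also $0\le\log(h/c)\le d^{1/4}$, then $G(h,c)\ge c\sqrt d\,\big(\sqrt{2\log(h/c)}-3\big)$.*

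*Proof.* We have $\mathbb P(D=k+r)=\mathbb P(D=k)\prod_{i=1}^r\frac d{k+i}$. Hence, for integers $s,r\ge0$,
$$\mathbb E(D-s-r)^+\le\mathbb E(D-s)^+\prod_{i=1}^r\frac d{s+i}.\tag{4}$$

(a) Use the level $s+r$, first with $s=0$ and then with $s$ optimal for $G(h,c)$.

(b) Let $s$ be optimal for $G(h,c)$, and let $q=\lceil\sqrt{dy}+y\rceil$, so that $q^2\ge y(d+q)$. Use the level $\max(s,\lceil d\rceil)+2q$. By (4), the expected shortage is multiplied by at most $(1+q/d)^{-q}\le e^{-q^2/(d+q)}\le e^{-y}$. The expected surplus grows by at most $\sqrt d+1+2q\le5(\sqrt{dy}+y)$.

(c) Scarf (1958) shows that the optimal newsvendor cost is at most $\sqrt{hc}$ times the standard deviation of demand, which is the first claim. Integrating the bound $\mathbb P(D\le d-u\sqrt d)\le e^{-u^2/2}$ gives
$$\mathbb E(d-z\sqrt d-D)^+\le2\sqrt d\,e^{-z^2/2},\qquad z\ge0.\tag{5}$$
The cost of level $s$ equals $(h+c)\mathbb E(s-D)^++c(d-s)$. Take $s=d-z\sqrt d$ with $z^2=2\log(1+h/c)$.

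(d) The first claim holds because $\min_s\mathbb E|D-s|/\sqrt d\to\sqrt{2/\pi}$. For the second, put $z=\sqrt{2\log(h/c)}-3$, which we may assume positive. Any level $s\le d-z\sqrt d$ costs at least $cz\sqrt d$.

By Stirling's formula, $\mathbb P(D=k)\sim(2\pi d)^{-1/2}e^{-(k-d)^2/(2d)}$ uniformly for $|k-d|\le2d^{5/8}$. Summing over an interval of length $\sqrt d$ gives $\mathbb P(D\le d-(z+1)\sqrt d)\ge\frac13e^{-(z+2)^2/2}$. So any level $s>d-z\sqrt d$ costs at least
$$\tfrac13h\sqrt d\,e^{-(z+2)^2/2}=\tfrac13c\sqrt d\,e^{z+5/2}\ge cz\sqrt d.\qquad\square$$

## B Proof of propositions

### Proof of Proposition 1

For $k\in\mathcal J^i$ we have $W^i-W_k\le\max_{j\in\mathcal J^i\setminus\{k\}}W_j$. For a tagged repair of type $a$, this maximum is independent of whether the repair needs $k$. Averaged over the parts needed, the bracket in (2) therefore has mean at most $b^a+h^a\le b^a/f$ times the repair's mean wait. Hence
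$$C(\vec s)\le\sum_jh_j\mathbb E(s_j-D_j)^++\frac1f\sum_i\lambda^ib^i\,\mathbb EW^i.$$
Set $s_j=0$ on $U$ and use $W^i\le\max_{j\in\mathcal J^i\cap U}l_j+\sum_{j\in\mathcal J^i\setminus U}W_j$. The maxima contribute $\Phi(U)$. Each $j\notin U$ contributes $h_j\mathbb E(s_j-D_j)^++\beta_j\mathbb E(D_j-s_j)^+$, which we minimize over $s_j$. $\square$

### Proof of Proposition 2

Fix $j\in S$ and $t\ge l_j$, and write $B'_j=\sum_{i\in\mathcal I'_j}B^i$. Let $y$ be the stock of $j$ on hand and on order at time $t-l_j$, minus $B'_j(t-l_j)$. Over the interval $(t-l_j,t]$, let $D$ be the demand for $j$, let $D''$ be its uncharged part, and let $Z(t)$ be the number of units of $j$ consumed by uncharged products.

The deliveries in this interval are exactly the units on order at its start. Conservation of units and orders gives
$$[H_j(t)+Z(t)]-[B'_j(t)+D'']=y-D.$$
Both brackets are nonnegative, so they are at least $(y-D)^+$ and $(D-y)^+$, respectively. The policy is non-anticipating, so $y$ is independent of $D$. Therefore
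$$h_j\,\mathbb E[H_j(t)+Z(t)]+c_j\,\mathbb E[B'_j(t)+D'']\ge G_j(h_j,c_j).$$

Here $\mathbb ED''=\varepsilon_j\mu_j$. Each uncharged order is counted in $Z(t)$ for at most $l_j$ time units, so $\int_{l_j}^T\mathbb EZ(t)\,dt\le\varepsilon_j\mu_jT+O(1)$. Average over $t$, sum over $j\in S$, and use $\sum_{j\in S}c_jB'_j\le\sum_ib^iB^i$ and (1). $\square$

### Proof of Proposition 3

Put $\delta=1/\log\log x$ and $K=64M^2/\delta^3=o(L(x))$. Let $r$ be the least positive integer with $r!\ge xM^r$. Since $\log M=o(\log\log x)$, Stirling's formula gives $r\sim L(x)$.

*Short intervals.* Let $Y_j(t)$ count deliveries of $j$ up to time $t$. Then $\mathbb EY_j(t)\le\mathbb EH_j(t)+\lambda_jt+O(1)$. Average this over $[T,T+\sqrt T]$. Since $Y_j$ is nondecreasing and $C^\pi$ is finite, we get $\mathbb EY_j(T)\le\lambda_jT+O(\sqrt T)$.

For slow $j$, put $u_j=\delta l_j/(2M)$. The supply available during $(t,t+u_j]$ is $H_j(t)+Y_j(t+u_j)-Y_j(t)$. It is known at time $t$, because $u_j\le l_j$. Its time-average mean is at most $\bar H_j+\lambda_ju_j\le\bar H_j+\delta/2$. Markov's inequality now gives the following for $k=1,2$.

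> (∗) If $\bar H_j\le k-\delta$, then this supply is at most $k-1$ with time-average probability at least $\delta/(2k)$. This event is independent of the arrivals in $(t,t+u_j]$.

We divide the slow components into three groups.

*Group 1: $\bar H_j\le1-\delta$.* Let $U$ be this group. When the supply is zero, every order needing $j$ that arrives in the interval is still waiting at its end. By (∗), $\bar B^i\ge\delta^2\lambda^il_j/(4M)$ for every $j\in\mathcal J^i\cap U$. Hence $\Phi(U)\le KC^\pi/f$.

*Group 2: $1-\delta<\bar H_j\le2-\delta$.* For $v>0$, consider the products in $\mathcal I_j$ with penalty at least $v$. Let $\nu(v)$ be $l_j$ times their total rate. Their number of arrivals in the interval is Poisson with mean $q=\delta\nu(v)/(2M)\le\frac12$, so it is at least two with probability at least $q^2/4$. If the supply is also at most one, such an order is waiting at the end of the interval. By (∗),
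$$C^\pi\ge v\cdot\frac\delta4\cdot\frac{q^2}4=\frac{v\,\nu(v)^2}K.$$
It follows that
$$\mu_j=\nu(1)\le\sqrt{KC^\pi},\qquad f\beta_j\mu_j=\int_0^\kappa\nu(v)\,dv\le2\sqrt{\kappa KC^\pi}.$$
Lemma 8(a) then yields
$$G_j(h_j,\beta_j)\le rh_j+\beta_j\mu_j^2\frac{M^{r-1}}{r!}\le\frac r{1-\delta}h_j\bar H_j+\frac{2KC^\pi}{fn}.$$

*Group 3: $\bar H_j>2-\delta$.* For large $x$, $(2r)!/M^{2r}\ge2^rx^2\ge\beta n$. By Lemma 8(a),
$$G_j(h_j,\beta_j)\le G_j(h_j,1/n)+2rh_j\le G_j(h_j,1/n)+\frac r{1-\delta}h_j\bar H_j.$$

Summing over the groups and using (3), the left side of the proposition is at most $\frac r{1-\delta}\sum_{j\text{ slow}}h_j\bar H_j+(1+3K/f)C^\pi$. $\square$

### Proof of Proposition 4

**Upper bound.** Put $y=\log(\beta n)=O(\log x)$. For fast $j$, Lemma 8(b) gives
$$G_j(h_j,\beta)\le G_j(h_j,1/n)+5h_j\sqrt{\mu_j}\,\big(\sqrt y+y/\sqrt M\big).\tag{6}$$
With fixed bills of material, $f\sum_{j\in\mathcal J^i}h_j\le b^i$. So Proposition 2 applies with $c_j=fh_j$ and $\varepsilon_j=0$. With Lemma 8(d), it gives $\sum_{j\text{ fast}}h_j\sqrt{\mu_j}\le2C^\pi/f$.

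Since $\sqrt y+y/\sqrt M=o(L(x))$, inequalities (3) and (6) give $\sum_{j\text{ fast}}G_j(h_j,\beta)=o(L(x))C^\pi$. Propositions 1 and 3 now yield $C^{\rm fc}\le(1+o(1))L(x)C^\pi$ for every policy.

**The example.** Let $k$ be the largest integer such that $(ew)^{k+14}\le x$, where $w=k\lceil\log k\rceil$. Then $k\sim L(x)$. Put
$$r=\min\{k,\ \lfloor\log n/\log(ew)\rfloor-6\},$$
and suppose first that $r\ge1$. Then $n\ge(ew)^{r+6}$. Also $\sqrt\kappa\ge w^{k-r}$: this is trivial if $r=k$, and otherwise follows from $n<(ew)^{r+7}$. The system is as follows.

- There are $rw$ bulk products with penalty 1. They share a total rate $4k$ equally.
- There are $k^6$ urgent products with penalty $\kappa$. They share a total rate $\nu=k^3w^{k-r}/\kappa\le k^3/\sqrt\kappa$ equally.
- For each urgent product $i$ and each set $A$ of $r$ bulk products there is a component $(i,A)$. It is used by $i$ and by the members of $A$.
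- All lead times are 1. Holding costs are equal and sum to $\mathcal H=(1-f)w$.

There are $k^6\binom{rw}r\le k^6(ew)^r\le n/2$ components. Each product uses at most a fraction $1/w$ of them, so its fractile is at least $1/(2-f)\ge f$. For large $k$, $\mu_j=4k/w+\nu/k^6\le1$.

*A cheap policy.* Set all base-stock levels to 1. Each bulk order waits for the units that it triggered. Each urgent product is then served by its own base-stock system with level 1. A Poisson variable $D$ with mean $d$ has $\mathbb E(D-1)^+\le d^2/2$, so the cost is at most
$$\mathcal H+4k+\frac{\kappa\nu^2}{2k^6}\le\mathcal H+4k+\tfrac12=(1+o(1))\mathcal H.$$

*FCFS.* By Proposition 2 of JS, $C(\vec s\vee\vec s\,')+C(\vec s\wedge\vec s\,')\le C(\vec s)+C(\vec s\,')$. The finite set of minimizers therefore has a greatest element, which is invariant under relabeling the bulk products and the urgent products. These relabelings act transitively on components. So some optimal vector has a common level $\sigma$.

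If $\sigma>k$, the first sum in (2) is at least $k\mathcal H$.

If $\sigma\le k$, tag an order for an urgent product $i$. With probability at least $\frac12$, at least $k$ bulk orders arrived in the preceding half time unit. Take the latest $k$, and choose by a fixed rule an $r$-set $A$ containing the products of the first $r$ of them. The other $k-r$ also belong to $A$ with probability $w^{r-k}$. In that case the tagged order waits at least $\frac12$ for component $(i,A)$. The cost is thus at least $\kappa\nu w^{r-k}/4=k^3/4\ge k\mathcal H$ for large $k$.

Hence $C^{\rm fc}/C^*\ge(1-o(1))k$.

*The case $r\le0$.* Now $n<(ew)^7$, so $\sqrt\kappa\ge w^{k+7}$. Use one component with lead time 1 and holding cost $1-f$. It serves a bulk product with penalty 1 and rate $4k/w$, and an urgent product with penalty $\kappa$ and rate $\nu=k^3w^k/\kappa$. The same cheap policy costs at most $1-f+4k/w+\kappa\nu^2/2=1-f+o(1)$.

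Under FCFS, a level above $k$ costs at least $k(1-f)$. For a level of at most $k$, view the bulk stream as a $1/w$ thinning of a stream of rate $4k$. An urgent order then waits at least $\frac12$ with probability at least $w^{-k}/2$, which costs at least $k^3/4$. The ratio is again at least $(1-o(1))k$. $\square$

### Proof of Corollary 5

The upper bound follows from Proposition 4. For the lower bound, take its example with $\kappa=1$, where $r=k$. Give each bulk product a private component with lead time 1 and holding cost $(1-f)^2/f$. There are still at most $n$ components, and all fractiles are still at least $f$. By (2), $C^{\rm fc}$ does not decrease.

Run FRFS with level 0 for the private components and level 1 for the others. By induction over events, it reproduces the cheap policy. Indeed, no private component is left on hand, so a bulk order can be filled only when a bulk replenishment arrives. The order that triggered that replenishment is then the oldest in the system, and it takes all the delivered units. Urgent orders are therefore served as before, and the cost is $(1+o(1))\mathcal H$. $\square$

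### Proof of Proposition 6

**Upper bound.** Let $R$ be the maximum in the statement. The supremum is nondecreasing in $n$ and $\mu$, and this half of the proof does not use $\mu\le e^n$. We may thus increase one of them until both terms are asymptotic to $R$. Put
$$\tau=L(\mu),\qquad\Lambda=\log\tau,\qquad\theta=\tfrac12\log\mu+2\beta\tau.$$
Then $L(x)\sim R\sim\beta\tau/(3\sqrt3)$, $\theta\sim\tau\Lambda/2$, $M\sim\Lambda^{10}$ and $\log(\beta n)=O(\tau\Lambda)$. Fix a policy of finite cost. All estimates below are uniform over shops and policies.

*Step 1: fast parts with $h_j>e^{\Lambda^2}$.* Let $k=\lceil2\Lambda^{-2}\log\mu\rceil+1=o(\tau)$. Charge each product $1/k$ for each of its $k$ most expensive parts in this class, or for all of them if it has fewer.

A repair needing $j$ is uncharged for $j$ only if it needs $k$ other parts with holding cost at least $h_j$. For each type, the usage probabilities of those parts sum to at most $\beta/h_j$. By independence and a union bound, $\varepsilon_j\le(\beta/h_j)^k$. Therefore
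$$(h_j+1/k)\varepsilon_j\mu_j\le2\beta\mu\,(\beta e^{-\Lambda^2})^{k-1}\le\mu^{-1+o(1)}.$$
Lemma 8(d) gives $G_j(h_j,1/k)\ge1/(2k)$, so the error term is at most half of $G_j(h_j,1/k)$. By Proposition 2, these newsvendor costs sum to at most $2C^\pi$. Since $G_j(h_j,\beta)\le\beta k\,G_j(h_j,1/k)$, the sum of $G_j(h_j,\beta)$ over this class is $o(R)C^\pi$.

*Step 2: prices for the other fast parts.* Let $S$ be the set of fast parts with $h_j\le e^{\Lambda^2}$, and set
$$c_j=\theta^{-1}\log(1+\tau h_j)\le h_j.$$
Charge a product for all its parts in $S$ if their prices sum to at most 1, and otherwise for none. Condition on the type $a$ and on the use of $j$. The exponential Markov inequality with parameter $\theta$ bounds the probability of being uncharged by
$$e^{-\theta}(1+\tau h_j)\prod_{j'\in S\setminus\{j\}}(1+p^a_{j'}\tau h_{j'})\le(1+\tau h_j)e^{\beta\tau-\theta}.$$
Hence $\varepsilon_j\sqrt\mu\le(1+\tau h_j)e^{-\beta\tau}$.

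We also have $G_j(h_j,c_j)\ge\frac12c_j\sqrt{\mu_j}$ by Lemma 8(d), and $h_j/c_j\le\theta(1+\tau h_j)$. So
$$\frac{(h_j+c_j)\varepsilon_j\mu_j}{G_j(h_j,c_j)}\le4\theta\,(1+\tau e^{\Lambda^2})^2e^{-\beta\tau}\to0.$$
Proposition 2 gives
$$\sum_{j\in S}G_j(h_j,c_j)\le(1+o(1))\Big(\sum_{j\in S}h_j\bar H_j+\sum_ib^i\bar B^i\Big).\tag{7}$$

*Step 3: comparison of newsvendor costs.* We claim that for $j\in S$,
$$G_j(h_j,\beta)\le G_j(h_j,1/n)+(1+o(1))R\,G_j(h_j,c_j).\tag{8}$$

If $h_j\le1/\tau$, then $c_j\ge\tau h_j/(2\theta)$, so $h_j\sqrt{\mu_j}=O(\Lambda)G_j(h_j,c_j)$. Inequality (6) holds in repair shops too. Its last term is $O(\Lambda^{3/2}\sqrt\tau+\tau\Lambda^{-3})G_j(h_j,c_j)$, and this factor is $o(R)$.

If $1/\tau<h_j\le\tau^{-1/2}$, then $c_j\ge(\log2)/\theta$. By Lemma 8(c) and (d), $G_j(h_j,\beta)/G_j(h_j,c_j)=O(\theta\tau^{-1/4})=o(R)$.

Otherwise put $v=\log(1+\tau h_j)\ge\Lambda/2$, so that $c_j=v/\theta$ and $h_j\le e^{v-\Lambda}$. Since $(e^v-1)/v\le h_j/c_j\le\theta e^{\Lambda^2}$, we have
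$$(1-o(1))v\le\log(h_j/c_j)\le2\Lambda^2\le\mu_j^{1/4}.$$
Lemma 8(c) and (d) give
$$G_j(h_j,\beta)\le\beta\sqrt{2\mu_j}\,\big(\sqrt{(v-\Lambda)^+}+3\big),\qquad G_j(h_j,c_j)\ge(1-o(1))\sqrt{2\mu_j}\;v^{3/2}/\theta.$$
The function $\sqrt{(v-\Lambda)^+}/v^{3/2}$ has maximum $2/(3\sqrt3\,\Lambda)$, attained at $v=3\Lambda/2$. The ratio of the two costs is therefore at most
$$(1+o(1))\,\beta\theta\Big(\frac2{3\sqrt3\,\Lambda}+O(\Lambda^{-3/2})\Big)=(1+o(1))R.$$
This proves (8).

Now combine Propositions 1 and 3, Step 1, (3), (7) and (8). The slow parts are disjoint from $S$, so
$$C^{\rm fc}\le(1+o(1))R\Big(\sum_jh_j\bar H_j+\sum_ib^i\bar B^i\Big)+o(R)C^\pi\le(1+o(1))R\,C^\pi.$$

**The example.** Proposition 4 supplies the term $L(n)$. For the other term we may assume $\mu\to\infty$. Let $m$ be the largest integer with $d:=m^{3m+30}\le\mu$. Then $3m\sim L(\mu)$, and $3m+1\le n$ because $\mu\le e^n$. Put
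$$p=m^{-3/2},\qquad h=\sqrt m/\log m,\qquad\lambda=d/p.$$

- Parts $1,\dots,3m$ have lead time 1 and holding cost $h$. Every repair needs each of them with probability $p$.
- *Urgent* repairs have rate $(1-1/m)\lambda$ and penalty $\kappa$. They always need an additional part 0, with $l_0=1/\lambda$ and $h_0=\beta-\kappa-3/\log m$.
- *Routine* repairs have rate $\lambda/m$ and penalty 1. They never need part 0.

Since $3mph=3/\log m$, for large $m$ we have $h_0>0$ and both fractiles are at least $f$. Also $\mu_0\le1$, and $\mu_j=d$ for $j\ge1$. Sums over $j$ below run from 1 to $3m$.

*FCFS.* Urgent repairs needing exactly $\{0,j\}$ have rate $\gamma d$, where $\gamma=(1-1/m)(1-p)^{3m-1}\to1$. For them the bracket in (2) is at least $(\kappa+h_0)W_j-h_0l_0$. Keep only these products and apply Lemma 8(d):
$$C^{\rm fc}\ge3m\,G_1\big(h,\gamma(\kappa+h_0)\big)-h_0\ge(1-o(1))\,3m\beta\sqrt{d\log m}.\tag{9}$$

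*A cheap policy.* Put $z=\sqrt{3d\log m}$. Use base-stock levels $s_j=\lfloor d-z\rfloor$ for $j\ge1$, and $s_0=0$. Under any allocation rule, for $t\ge1$ the net shortage
$$Q_j(t)=\sum_{i\in\mathcal I_j}B^i(t)-H_j(t)$$
equals the demand for $j$ in $(t-l_j,t]$ minus $s_j$.

Divide time into blocks of length $\Delta=m^{-9}$. At the start $t_0\ge1$ of a block, set
$$q_j=Q_j(t_0)^+\quad(j\ge1),\qquad N=\max\Big\{\Big\lceil\frac1m\sum_jq_j\Big\rceil,\ \max_jq_j\Big\}.$$
List $q_1$ copies of part 1, then $q_2$ copies of part 2, and so on. Deal this list cyclically into $N$ sets, as in the wrap-around rule of McNaughton (1959). Each set has between 1 and $m$ distinct parts, and part $j$ lies in exactly $q_j$ sets.

For a routine product $i$, let the target $\hat B^i$ be the number of these sets that equal $\mathcal J^i$. All other targets are zero. During the block, complete an order for $i$ whenever $B^i>\hat B^i$ and its parts are on hand, and never otherwise. Ties are broken in a fixed order.

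*Tracking the targets.* For $t$ in the block, define
$$X=\sum_i(B^i-\hat B^i)^+,\qquad F=\sum_i(\hat B^i-B^i)^+,\qquad V=Q_0(t)+\sum_j|Q_j(t)-Q_j(t_0)|.$$
A product above its target needs some part $j$ with $H_j=0$. For such a part, with $q_0=0$,
$$\sum_{i\in\mathcal I_j}(B^i-\hat B^i)=Q_j(t)-q_j\le V.$$
The total excess of the products in $\mathcal I_j$ is thus at most $V+F$, and so $X\le(3m+1)(V+F)$.

Moreover, $H_0\le X$, and $H_j\le(-Q_j(t_0))^++X+V$ for $j\ge1$. The penalty rate is at most $N+\kappa X$. The total cost rate is therefore at most
$$N+h\sum_j(-Q_j(t_0))^++O(m^3)(V+F).\tag{10}$$

*Bounding the terms.* Let $D_j$ be the demand for $j$ in $(t_0-1,t_0]$. Since $q_j\le z+1+(D_j-d)^+$,
$$N\le3z+4+\frac1m\sum_j(D_j-d)^++\sum_j(D_j-d-2z)^+.$$
We have $\mathbb E(D_j-d)^+\le\sqrt d$. With $\alpha=z/d\le1$, the Poisson moment generating function gives
$$\mathbb E(D_j-d-2z)^+\le\alpha^{-1}e^{d\alpha^2-2\alpha z}\le\sqrt d\,m^{-3}.$$
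Thus $\mathbb EN\le3z+O(\sqrt d)$. From $N\le\sum_jq_j$ we also get $\mathbb EN^2=O(m^3d)$.

By (5), the second term of (10) has mean at most $6mh\sqrt d\,m^{-3/2}=O(\sqrt d)$.

Each difference $Q_j(t)-Q_j(t_0)$ has mean zero and variance at most $2d\Delta$. Hence $\mathbb EV\le1+3m\sqrt{2d\Delta}=O(\sqrt d\,m^{-3})$.

Finally, each product with a positive target has rate at least
$$\frac\lambda m\,p^m(1-p)^{3m}\ge d\,m^{-3m/2}=\sqrt d\,m^{15}.$$
A product at or below its target is never served. Its deficit is therefore at most $\hat B^i$, and is zero once $\hat B^i$ of its orders have arrived in the block. Given the past, the deficit has expected time integral at most $(\hat B^i)^2/\lambda^i$. Since $\sum_i\hat B^i=N$, the average of $\mathbb EF$ over the block is at most
$$\frac{\mathbb EN^2}{\Delta\sqrt d\,m^{15}}=O(\sqrt d\,m^{-3}).$$

Substituting in (10) gives $C^*\le3z+O(\sqrt d)=(3\sqrt3+o(1))\sqrt{d\log m}$. With (9),
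$$\frac{C^{\rm fc}}{C^*}\ge(1-o(1))\frac{\beta m}{\sqrt3}=(1-o(1))\frac{\kappa}{3\sqrt3\,f}L(\mu).\qquad\square$$

### Proof of Proposition 7

Here $\mu_j=1$ and $G_j(1,1)=\mathbb E|D_j-1|=2/e$. Apply Proposition 2 with $c_j=1$, charging only repairs that need a single part. Then $\varepsilon_j\le1/n$, so $C^*\ge2n/e-2$.

The fractile is $n/(n+1)$. Proposition 1 with $U=\emptyset$ gives $C^{\rm fc}\le n\,G_1(1,1+1/n)\le2(n+1)/e$.

In the SP, take $\vec s=0$. For $k=1,\dots,\max_jD_j$, back-order one repair that needs the parts $\{j:D_j\ge k\}$. This is feasible and has second-stage cost $\max_jD_j+\sum_jD_j$. By Jensen's inequality,
$$C^{\rm sp}\le\mathbb E\max_jD_j\le\log\sum_j\mathbb Ee^{D_j}=\log n+e-1.\qquad\square$$
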